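# Distinct values of the Kullback–Leibler divergence between quantum distributions, and their threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work counts the values that the Kullback–Leibler (KL) divergence takes on quantum distributions, namely distributions on $n$ cells whose probabilities are positive multiples of $1/M$. When there are few cells, the exact value of $KL(P\|Q)$ almost always determines both $P$ and $Q$, up to a relabelling of the cells. This property is shown to break down at $n=t_*\log M$, for an explicit constant $t_*\approx1.54$ that is governed by the integers $2^i3^j$. The transition has a Gaussian profile of width $\sqrt{\log M}$. Beyond it, the typical number of pairs sharing a value is a power of $M$, whose exponent is determined. For $n\to\infty$, the same results are proved for the normalized divergence, by means of the six exponentials theorem.

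## 1 Introduction

The KL divergence, or entropic divergence, summarizes two probability distributions by one number. Bonnici [4] studied it on quantum distributions, which are obtained by placing $M$ dots in $n$ cells with no cell left empty. He identified the quantum distribution $U$ that maximizes $KL(P\|U)$, and proposed the normalized divergence $KN(P\|Q)=KL(P\|Q)/KL(P\|U)$. In his comparison of all pairs with $M=15$ and $n=5$, the generalized Jaccard distance collapses to 11 values, while the normalized divergence appears to form no clusters. This suggests a question: how many values do these divergences take, and when does a value identify the two distributions that produced it?

The closest counting results concern a single distribution. Andrews, Knopfmacher and Zimmermann [2] showed that the multinomial coefficients with upper entry $M$ are far fewer than the partitions of $M$. Moon and Rosenberg [10] showed that the number of values of the Shannon entropy on these partitions grows faster than every polynomial. In a related direction, Pippenger [11] estimated the information that is lost by multiplying two random integers.

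The idea of reading data from the prime factorization of an exponentiated cross-entropy appears in Aggarwal et al. [1], where the second argument is known and is designed for that purpose. In the present problem both arguments are unknown. A threshold at which exponentially many choices overcome one exact linear equation is familiar from number partitioning [5].

The present work answers the question. Let $Z(r)=\sum_{i,j\ge0}\exp(-2^i3^jr)$, and let
$$h_2=1+\frac13\int_0^\infty Z\log Z\,dr,\qquad \sigma^2=\frac13\int_0^\infty Z\log^2 Z\,dr-(h_2-1)^2-1 .$$
The main result, Proposition 4.4, states that the number of distinct values of the divergence is
$$V(M,n)=\left(\Phi\Big(\frac{3\log M-h_2n}{\sigma\sqrt n}\Big)+o(1)\right)\frac1{n!}\binom{M-1}{n-1}^2 \tag{1}$$
as $M\to\infty$, uniformly for $2\le n\le M^{1/4}$. Here $\Phi$ is the standard normal distribution function, and the last factor is asymptotically the number of pairs up to relabelling. The threshold constant is thus $t_*=3/h_2$. A rough quadrature, on which no proof depends, gives $h_2\approx1.95$, $\sigma\approx1.15$ and $t_*\approx1.54$.

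The same proposition gives the typical number of ties when $n/\log M$ tends to any finite limit. Proposition 5.1 extends both statements to the normalized divergence.

## 2 Pairs of quantum distributions

Throughout, logarithms are natural, $M\to\infty$, $2\le n\le M^{1/4}$, and
$$x=M/n,\qquad L=\log M,\qquad \ell=\log\log M .$$
The abbreviation *whp* means with probability tending to 1. The exponent of a prime $p$ in a rational number is denoted by $v_p$.

A quantum distribution is identified with its vector of counts. Let $\mathcal Q$ be the set of vectors of $n$ positive integers with sum $M$, so that $|\mathcal Q|=\binom{M-1}{n-1}$. Let $\mathcal O\subset\mathcal Q$ consist of the ordered, that is non-increasing, vectors. For $P=a/M$ and $Q=b/M$,
$$M\cdot KL(P\|Q)=\log A(a,b),\qquad A(a,b)=\prod_{i}(a_i/b_i)^{a_i}.$$
Relabelling the cells does not change this number, so every value is attained on $\Omega=\mathcal O\times\mathcal Q$.

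**Definition 2.1 (Ambiguity).** The ambiguity $m(a,b)$ is the number of pairs in $\Omega$ that have the same divergence as $(a,b)$.

**Remark.** The number of values is $V(M,n)=\sum_{(a,b)\in\Omega}1/m(a,b)$.

In probabilistic statements, $a$ and $b$ are independent and uniform in $\mathcal Q$. They are compared with independent variables $B,B_1,B_2,\dots$ having the geometric law
$$\mu(u)=x^{-1}(1-1/x)^{u-1},\qquad u\ge1 .$$
The product measure $\mu^n$ is constant on $\mathcal Q$. Since $\mu$ is decreasing, $\mu(u)\le1/x$ and $\Pr(d\mid B)\le1/d$.

**Proposition 2.1.**

(a) The number $z=\mu^n(\mathcal Q)$ is at least $1/(3x\sqrt n)$.

(b) For $1\le j<n$, any $n-j$ entries of $a$ have a density with respect to $\mu^{n-j}$ that is a unimodal function of their sum. This density is $O(\sqrt{n/j})$, and it is at most $3\sqrt n$.

(c) A homogeneous linear system of rank $k$ is satisfied by $a$ with probability at most $3\sqrt n\,x^{-k}$.

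(d) The entries of $a$ are distinct whp, and $|\mathcal O|\sim|\mathcal Q|/n!$.

*Proof.* (a) One has $z=x^{-1}\Pr(\mathrm{Bin}(M,n/M)=n)$. By Stirling's bounds the last probability is at least $1/\sqrt{8n}$.

(b) If the entries have sum $w$, the density is $z^{-1}\Pr(B_1+\dots+B_j=M-w)$. This negative binomial law is log-concave with variance $jx(x-1)$, so it is unimodal and its masses are $O(1/(x\sqrt j))$. They are also at most $1/x$.

(c) Together with $\sum a_i=M$, the system is either inconsistent or of rank $k+1$. In the second case $k+1$ entries are determined by the others, which has $\mu^n$-probability at most $x^{-k-1}$. It remains to divide by $z$.

(d) By (c), a repeated entry has probability at most $3n^{5/2}/x=o(1)$. This also gives the lower bound on $|\mathcal O|$. Adding $n-i$ to the $i$-th entry of an ordered vector makes its entries distinct. Thus $n!\,|\mathcal O|\le\binom{M+n(n-1)/2-1}{n-1}\sim|\mathcal Q|$. ∎

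The asymptotic formula in (d) is due to Erdős and Lehner [7]. By (d), sorting the cells of $(a,b)$ according to $a$ gives an element of $\Omega$ whose law is within $o(1)$ of uniform in total variation. The two ways of sampling are therefore used interchangeably.

## 3 Entropy hidden by a group of ratios

A special case shows how ties arise. Let
$$M=12,\qquad a=(6,4,2),\qquad b=(8,3,1),\qquad b'=(4,6,2).$$
The ratios $b_i'/b_i$ are $1/2,\,2,\,2$. The two divergences agree because $-6+4+2=0$, and $b'$ is admissible because its entries still sum to 12. Thus, ratios that are powers of one number require two linear equations to hold.

In general, ratios generating a group of rank $k$ require $k+1$ equations, each of which should hold with probability about $1/M$. This cost has to be compared with the number of available vectors $b'$, which is measured by an entropy.

In what follows, a *group* is a finitely generated multiplicative group of positive rationals. Its *saturation* consists of the positive rationals having a positive power in it, and is a group of the same rank. A group equal to its saturation is *saturated*. The group generated by a set $T$ of primes is $\langle T\rangle$, and $G_k$ is generated by the first $k$ primes $p_1,\dots,p_k$.

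A set $T$ of $k$ primes is a *coordinate set* for a group $G$ of rank $k$ if $(v_p)_{p\in T}$ is injective on $G$. By linear algebra, every prime $p$ such that $v_p$ does not vanish on $G$ belongs to a coordinate set.

**Definition 3.1 (Hidden entropy).** For a group $G$ and a positive integer $u$, let $\mu(uG)$ be the mass of the integers in the coset $uG$. Put
$$\iota_G(u)=\log\frac{\mu(uG)}{\mu(u)},\qquad I_G(b)=\sum_i\iota_G(b_i).$$
The entropy hidden by $G$ is $h(G)=\mathbb E\,\iota_G(B)=H(B)-H(BG)$, where $H$ is the Shannon entropy and $BG$ is the random coset.

**Proposition 3.1.** If $G$ has rank $k$, then $\mathbb E\exp(\iota_G(B)/3)\le3^k$.

*Proof.* Take a coordinate set $T$, and let $\nu(u)=\prod_{p\in T}2^{-v_p(u)-1}$. The sum of $\nu$ over the integers of a coset is at most 1, thus $\mathbb E[e^{\iota_G}\nu]\le1$. From $\Pr(d\mid B)\le1/d$ it follows that
$$\mathbb E\,\nu^{-1/2}\le\Big(\sum_{v\ge0}2^{-v}2^{(v+1)/2}\Big)^k\le5^k .$$
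Hölder's inequality gives $\mathbb E\,e^{\iota_G/3}\le5^{2k/3}\le3^k$. ∎

For the groups $G_k$ the hidden entropy has an explicit limit. With $s$ running over the positive integers in $G_k$, let
$$Z_k(r)=\sum_se^{-rs},\qquad \kappa_k=\prod_{p\le p_k}\Big(1-\frac1p\Big),\qquad h_k=1+\kappa_k\int_0^\infty Z_k\log Z_k\,dr .$$
Let $\xi$ be exponential with mean 1, and let $\mathbf s$ be independent of $\xi$ with $\Pr(\mathbf s=s)=\kappa_k/s$. Then $\mathbf r=\xi/\mathbf s$ has density $\kappa_kZ_k$. Given $\mathbf r=r$, the law of $\mathbf s$ is $e^{-rs}/Z_k(r)$. Consequently,
$$h_k=\mathbb E[\xi+\log Z_k(\mathbf r)]=H(\mathbf s\mid\mathbf r). \tag{2}$$

**Proposition 3.2.** For fixed $k$, one has $h(G_k)=h_k+O(x^{-1/2})$. Moreover $\sigma>0$, and if $n\to\infty$ then $(I_{G_2}(b)-nh_2)/(\sigma\sqrt n)$ converges in law to a standard normal variable.

*Proof.* Let $\lambda=-\log(1-1/x)$. Write $u=sd$, with $s\in G_k$ and $d$ coprime to $p_1\cdots p_k$. Then $\iota_{G_k}(u)=\lambda u+\log Z_k(\lambda d)$, and
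$$h(G_k)=\lambda x+(e^\lambda-1)\sum_d Z_k(\lambda d)\log Z_k(\lambda d).$$
This is a Riemann sum over finitely many arithmetic progressions of total density $\kappa_k$. The function $Z_k\log Z_k$ has two monotone pieces, is $O(\log^{k+1}(1/r))$ near 0, and decays exponentially. The error is therefore $O(\lambda\log^{k+1}(1/\lambda))$, which proves the first claim.

Now let $k=2$. Summing $\mu$ over arithmetic progressions shows that $B/x$ and the factor $s$ of $B$ converge jointly in law to $(\xi,\mathbf s)$. Thus $(B/x,\iota_{G_2}(B))$ converges to $(\xi,\xi+\log Z(\mathbf r))$. By Proposition 3.1 all moments converge too. Two integrations by parts give
$$\mathrm{Cov}(\xi,\log Z(\mathbf r))=\mathbb E\,\frac{\mathbf rZ'(\mathbf r)}{Z(\mathbf r)}=\frac13\int_0^\infty rZ'(r)\,dr=-1 .$$
Hence $\xi+\log Z(\mathbf r)$ is uncorrelated with $\xi$ and has variance $\sigma^2$. For fixed $\xi$ it varies with $\mathbf s$, so $\sigma>0$.

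The constraint on the sum is handled by the method of Le Cam [9]. Fix $0<\delta<1/2$, let $j=\lceil\delta n\rceil$, and put
$$W=n^{-1/2}\sum_{i\le n-j}\big(\iota_{G_2}(b_i)-h(G_2)\big),\qquad Y=n^{-1/2}\sum_{i\le n-j}(b_i/x-1).$$
Under $\mu^{n-j}$, Lyapunov's theorem shows that $W$ and $Y$ converge to independent normal variables, the first having variance $(1-\delta)\sigma^2$. Thus, uniformly over intervals $J$,
$$\Pr(W\le w,\,Y\in J)-\Pr(W\le w)\Pr(Y\in J)\to0 .$$
By Proposition 2.1(b), the true density is a bounded unimodal function of $Y$. Its superlevel sets are intervals, and integration over them shows that $W$ has the same limit under the true law.

The other $j$ entries have density $O(1)$, so their normalized contribution has mean square $O(\delta)$. Finally $\sqrt n\,|h(G_2)-h_2|\to0$, and the claim follows by letting $\delta\to0$. ∎

A group such as $\langle3/2\rangle$ changes the sizes of the counts less than $\langle2\rangle$ does, so it is not evident which groups hide the most entropy. The next proposition settles this. Its proof uses standard monomials as a compression device, as is done for set systems in [3].

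**Proposition 3.3.** Let $T=\{q_1<\dots<q_k\}$ be a coordinate set for $G$. Let $T'=\{q_1'<\dots<q_k'\}$ be primes with $q_i'\le q_i$ for every $i$. Then $h(G)\le h(\langle T'\rangle)$. In particular, $h(G)\le h(G_k)$.

*Proof.* Fix $N$ and $j$, and let $X$ be the set of integers in $[1,N]$ that lie in $j$ given cosets of $G$. For a set $D$ of integers coprime to the primes of $T$, let $c(T,D)$ count the integers of $[1,N]$ in $D\langle T\rangle$.

*First step: $|X|\le c(T,D)$ for some divisor-closed $D$ with $|D|\le j$.*

Take a variable $y_p$ for each prime that is at most $N$ or occurs in $G$. An integer $u$ composed of these primes gives both a point $v(u)=(v_p(u))_p$ and a monomial $y^{v(u)}$. Order the monomials lexicographically, with the variables outside $T$ larger than those in $T$.

A monomial is *standard* for a finite set of points if it is not the leading monomial of a polynomial vanishing on the set. Standard monomials are closed under division, and their number equals the number of points [6, Ch. 5].

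If $u>N$, then $u$ divides no element of $X$. So the polynomial $\prod_p\prod_{0\le e<v_p(u)}(y_p-e)$, whose leading monomial is $y^{v(u)}$, vanishes on $v(X)$. Hence the standard monomials of $v(X)$ correspond to integers at most $N$.

Since $T$ is a coordinate set, for each $p\notin T$ there is a linear form $\zeta_p=y_p-\sum_{q\in T}c_{pq}y_q$ that vanishes on $v(G)$. The map $\zeta=(\zeta_p)_{p\notin T}$ sends $v(X)$ to at most $j$ points. Let $D$ be the set of integers corresponding to the standard monomials of this image.

If $f$ vanishes on the image, then $f\circ\zeta$ vanishes on $v(X)$. By the choice of order, it has the same leading monomial as $f$. Therefore every standard monomial of $v(X)$ corresponds to an integer in $D\langle T\rangle$, which proves the first step.

*Second step: a prime $q\in T$ can be replaced by a smaller prime $p\notin T$.*

Let $T''$ be the resulting set, and obtain $D''$ from $D$ by replacing every factor $p$ by $q$. Fix an integer $w$ coprime to $pq$. Since $D$ is divisor-closed, there is an $e\ge0$ with the following property: among the integers $wp^\alpha q^\beta\le N$, the number $c(T,D)$ counts those with $\alpha<e$, and $c(T'',D'')$ counts those with $\beta<e$.

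Leave $(\alpha,\beta)$ unchanged if $\beta<e$, and send it to $(\beta,\alpha)$ otherwise. In the latter case $\beta>\alpha$, so the integer decreases. This injects the first family into the second, thus $c(T,D)\le c(T'',D'')$.

*Conclusion.* Replacing $q_1,q_2,\dots$ in turn gives $|X|\le c(T',D')$ for some $D'$ with $|D'|\le j$. This count is largest when $D'$ consists of the $j$ smallest integers coprime to the primes of $T'$, a choice which does not depend on $N$.

The decreasing law $\mu$ is a mixture of uniform laws on intervals $[1,N]$. Hence any $j$ cosets of $G$ have mass at most that of these $j$ cosets of $\langle T'\rangle$. In other words, the law of $B\langle T'\rangle$ majorizes the law of $BG$. Since entropy is Schur-concave, $H(B\langle T'\rangle)\le H(BG)$. ∎

It remains to find the group that hides the most entropy per equation. Let
$$\eta_p=\log\frac p{p-1}+\frac{\log p}{p-1}.$$
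This is the largest entropy of a non-negative integer variable with mean at most $1/(p-1)$, and it decreases to 0 as $p$ grows. The coset $B\langle T\rangle$ is determined by $B\langle T\cup\{p\}\rangle$ and $v_p(B)$, and $\mathbb E\,v_p(B)\le1/(p-1)$. Thus
$$h(\langle T\cup\{p\}\rangle)\le h(\langle T\rangle)+\eta_p . \tag{3}$$

**Proposition 3.4.** For large $M$, every saturated group $G\ne G_2$ of rank $k\ge1$ satisfies
$$h(G)\le(k+1)\,(h_2/3-0.004).$$

*Proof.* First it is shown that $h_1<1.28$ and $h_2>1.94$. By (2), $h_k$ equals $\sum_{p\le p_k}\eta_p$ minus the mutual information of $\mathbf s$ and $\mathbf r$.

For $k=1$, the event $\mathbf r>\log2$ has probability $2^{-s}$ given $\mathbf s=s$, and total probability between $0.32$ and $0.5$. Let $H_{\rm b}$ be the binary entropy. By data processing, the mutual information is at least
$$H_{\rm b}(0.32)-\tfrac12H_{\rm b}(\tfrac12)-\tfrac14H_{\rm b}(\tfrac14)-\tfrac18H_{\rm b}(\tfrac1{16})-\tfrac18H_{\rm b}(\tfrac1{256})>0.107 .$$
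Since $\eta_2=2\log2$, this gives $h_1<1.28$.

For $k=2$, the mutual information is the differential entropy of $\log\mathbf r$ minus that of $\log\xi$. The latter is $1+\gamma$, where $\gamma$ is Euler's constant. One has
$$\mathbb E\sqrt{\mathbf r}=\frac{\Gamma(3/2)}{3(1-2^{-3/2})(1-3^{-3/2})}<0.566,\qquad-\mathbb E\log\mathbf r=\gamma+\log2+\tfrac12\log3<1.82 .$$
Compare with the law under which $\sqrt{\mathbf r}$ is a gamma variable of shape $3/2$ and the same mean. Gibbs' inequality bounds the differential entropy of $\log\mathbf r$ by
$$\tfrac12\log\pi+\tfrac32+\tfrac32\log\big(\tfrac23\mathbb E\sqrt{\mathbf r}\big)-\tfrac34\mathbb E\log\mathbf r<1.976 .$$
Since $\eta_2+\eta_3>2.341$, it follows that $h_2>2.341+1.577-1.976>1.94$.

Now $h_2/3>0.646$ and $\eta_5<0.626$. Propositions 3.2 and 3.3, together with (3), give the following bounds.

- If $k=1$, then $h(G)<1.28=2\cdot0.64$.
- If $k=2$, then $G\not\subset G_2$, because $G$ is saturated and differs from $G_2$. So some coordinate set contains a prime at least 5, and $h(G)\le h(\langle2,5\rangle)<1.28+0.626<3\cdot0.64$.
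- If $k\ge3$, then $h(G)\le h(G_2)+0.626(k-2)\le(k+1)h_2/3-0.02(k-2)+o(1)$. This suffices because $k-2\ge(k+1)/4$. ∎

## 4 Threshold of the entropic divergence

For a group $G$ of rank $k\ge1$, the balance between choices and equations is
$$\Delta_G=I_G(b)-(k+1)L .$$
The argument has two parts. First, a positive balance is shown to force ties. Then the ambiguity is bounded from above by the largest balance.

**Proposition 4.1.** For fixed $k$, whp $\log m(a,b)\ge\Delta_{G_k}-(k+1)\ell$. This holds even if only the pairs with the same first distribution are counted.

*Proof.* Fix $a$. Divide $\mathcal Q$ into blocks according to the product of cosets $R=\prod_ib_iG_k$ and to the $k$ integers $\sum_ia_iv_p(b_i)$, for $p\le p_k$. The divergence is constant on each block. These integers lie in $[0,M\log_2M]$, so each $R$ contains at most $(2ML)^k$ blocks.

On $R\cap\mathcal Q$, the function $I_{G_k}(b)=\log(\mu^n(R)/\mu^n(b))$ has a constant value $I$, and each point has probability $\mu^n(R)e^{-I}/z$. Therefore the blocks with at most $e^I(ML)^{-k-1}$ elements have total probability at most
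$$\sum_R\mu^n(R)\,\frac{2^k}{MLz}\le\frac{3\cdot2^k}{L}=o(1).\qquad∎$$

For the upper bound it is assumed that $n=O(L)$. A prime is called *large* if it exceeds $L^5$. The *small part* of an integer is its greatest divisor without large prime factors. Let $S=\exp(\ell^3)$.

**Definition 4.1 (Regular pair).** A pair $(a,b)$ is regular if:

1. the entries of $a$ are distinct;
2. each of the $2n$ entries exceeds $S$ and has small part at most $S$, so that it has a large prime factor;
3. every large prime dividing $\prod_ia_ib_i$ divides it exactly once, and does not divide $M-n+1$.

**Proposition 4.2.** Let $n=O(L)$. Then $(a,b)$ is regular whp. If two regular pairs $(a,b),(a',b')\in\Omega$ have the same divergence, then $a'=a$, and each $b_i'/b_i$ is a ratio of two integers at most $S$.

*Proof.* Condition 1 is Proposition 2.1(d). For condition 2, one has $\Pr(B\le S)\le S/x$. By Rankin's bound with $\delta=1/(5\ell)$, the small part of $B$ exceeds $S$ with probability at most
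$$S^{-\delta}\prod_{p\le L^5}(1-p^{\delta-1})^{-1}=e^{-\ell^2/5}\,\ell^{O(1)} .$$
Both bounds remain $o(1)$ after multiplication by $2n\cdot3\sqrt n$.

For condition 3, the number $M(M-n+1)$ has $O(L)$ prime factors. A large one divides some entry with probability $O(n^{3/2}L^{-4})$. Any other large prime $p$ divides a given entry twice, or divides two given entries, with probability at most $9n/p^2$. This follows from Proposition 2.1(b), except for the two entries of one vector when $n=2$; but a common prime factor of these divides $M$. Summing over primes and entries gives $O(n^3L^{-5})=o(1)$.

For a regular pair, the exponent of a large prime in $A(a,b)$ is $a_i$ if it divides $a_i$, is $-a_i$ if it divides $b_i$, and is 0 otherwise. The positive exponents therefore list the entries of $a$. Since these are distinct, the negative exponents assign to each $b_i$ its large prime factors. Only the small parts of the $b_i$ remain undetermined. ∎

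**Remark.** For any function on $\Omega$, consider the level sets in which at least half of the pairs are irregular. Their total size is at most twice the number of irregular pairs, which is $o(|\Omega|)$. Thus, if the level set of a random pair has $m$ elements, of which $m_{\rm reg}$ are regular, then whp
$$m-1\le2(m_{\rm reg}-1). \tag{4}$$

Let $\mathcal G$ be the family of non-trivial saturations of groups generated by at most $\ell^4$ ratios of integers at most $S$. Then $|\mathcal G|\le\exp(2\ell^7)$.

**Proposition 4.3.** Let $n=O(L)$. Then whp
$$m(a,b)-1\le\exp\Big(\ell^8+\max_{G\in\mathcal G}\Delta_G\Big), \tag{5}$$
and
$$I_G(b)\le nh(G)+L^{3/4}\quad\text{for every }G\in\mathcal G. \tag{6}$$

*Proof.* Call $b'\in\mathcal Q$ a *rival* of $b$ if $b'\ne b$ and each $g_i=b_i'/b_i$ is a ratio of integers at most $S$. The group of the rival is the saturation of the group generated by the $g_i$. The rival gives a tie exactly when
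$$\sum_ia_iv_p(g_i)=0\quad\text{for every prime }p .$$
The rank $k$ of this system is the rank of the group. So, for given $b$ and $b'$, a tie has probability at most $3\sqrt n\,x^{-k}$.

There are at most $S^{2n}=\exp(O(L\ell^3))$ rivals. Hence whp no rival of rank greater than $\ell^4$ gives a tie. The group of every other rival belongs to $\mathcal G$.

For $G\in\mathcal G$ of rank $k$, let $N_G$ count the rivals with group $G$ that give a tie. Since $\mu^n(b')=\mu^n(b)$,
$$\mathbb E\big[N_Ge^{-I_G(b)}\big]\le\frac{3\sqrt n}{x^kz}\sum_{b,b'}\prod_i\mu(b_i)\frac{\mu(b_i')}{\mu(b_iG)},$$
where the sum is over $b\in\mathcal Q$ and its rivals with group $G$.

This sum is a probability for $n$ independent pairs $(B_i,B_i')$, in which $B_i'$ is drawn from $\mu$ conditioned on the coset $B_iG$. On the event in question the two vectors differ and both have sum $M$, so there are indices with $g_i>1>g_j$. There are at most $n^2S^4$ choices of $i,j,g_i,g_j$. Given such a choice and the other $n-2$ pairs, the sums $B_i+B_j$ and $g_iB_i+g_jB_j$ are prescribed. They determine $B_i$ and $B_j$. The sum is thus at most $n^2S^4x^{-2}$, and
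$$\mathbb E\big[N_Ge^{-\Delta_G}\big]\le9n^{k+4}S^4=\exp(O(\ell^5)).$$

By Markov's inequality, whp $\sum_GN_Ge^{-\Delta_G}\le\frac12\exp(\ell^8)$. By Proposition 4.2, whp $m_{\rm reg}-1\le\sum_GN_G$. Together with (4), these bounds give (5).

For (6), Proposition 3.1 and Jensen's inequality give $\mathbb E\exp(\iota_G(B)/(3\ell^4))\le3$. Bernstein's inequality states that a sum of at most $n$ independent centred variables of sub-exponential norm $O(K)$ exceeds $w$ with probability at most $\exp(-c\min(w^2/(nK^2),w/K))$.

Split the entries of $b$ into two halves, each of which has density $O(1)$ by Proposition 2.1(b). Apply the inequality to each half with $K=\ell^4$ and $w=L^{3/4}/2$. For a given $G$, (6) fails with probability $O(\exp(-c'\sqrt L/\ell^8))$, which is $o(1/|\mathcal G|)$. ∎

The main result can now be proved.

**Proposition 4.4.**

(i) Uniformly for $2\le n\le M^{1/4}$, both $\Pr(m(a,b)=1)$ and $V(M,n)/|\Omega|$ are equal to
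$$\Phi\Big(\frac{3\log M-h_2n}{\sigma\sqrt n}\Big)+o(1).$$
In particular, formula (1) holds.

(ii) If $n/\log M\to t<\infty$, then $\log m(a,b)/\log M$ converges in probability to
$$F(t)=\max\Big\{0,\ \max_{k\ge1}\,(th_k-k-1)\Big\}.$$

*Proof.* (i) By passing to subsequences, it can be assumed that $n/L\to t\in[0,\infty]$. Let $\phi$ be the displayed value of $\Phi$. By the Remark after Definition 2.1, it suffices to show that $m=1$ with probability at least $\phi-o(1)$, and that $m\ge L$ with probability at least $1-\phi-o(1)$.

If $t\le t_*=3/h_2$, then (6) and Proposition 3.4 give a constant $c>0$ such that whp
$$\Delta_G\le-cL\quad\text{for every }G\in\mathcal G\setminus\{G_2\}. \tag{7}$$

If $t<t_*$, a bound of the same form holds for $G_2$, by (6) and Proposition 3.2. Then (5) gives $m=1$ whp, and $\phi\to1$.

If $t\ge t_*$, then $\ell^8=o(\sqrt n)$, and Proposition 3.2 gives
$$\Pr(\Delta_{G_2}<-2\ell^8)=\phi+o(1),\qquad\Pr(\Delta_{G_2}>4\ell)=1-\phi+o(1).$$
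Up to an event of probability $o(1)$, the second event implies $m\ge L$, by Proposition 4.1. This settles the case $t>t_*$, in which $\phi\to0$. If $t=t_*$, the first event likewise implies $m=1$, by (5) and (7).

(ii) For fixed $k$, Chebyshev's inequality applied to the two halves of $b$ gives $I_{G_k}(b)/L\to th_k$ in probability. The lower bound follows from Proposition 4.1 and $m\ge1$.

For the upper bound, Proposition 3.3 and (3) show that every group of rank $k$ satisfies
$$h(G)\le h(G_k)\le\sum_{p\le p_k}\eta_p=o(k),$$
uniformly in $M$. So on the event (6), all groups of rank above some constant have $\Delta_G<0$. The other groups have $\Delta_G\le(th_k-k-1+o(1))L$, by Proposition 3.2. Now (5) completes the proof. ∎

**Remark.** The function $F$ vanishes up to $t_*$ and equals $h_2t-3$ just after it. It has infinitely many linear pieces, because $h_k=o(k)$ and $h_k\to\infty$. Indeed, by Mertens' estimates, $H(\mathbf s)\ge\log p_k-O(1)$ while $\log\mathbf r$ has variance $O(\log^2p_k)$. The mutual information of $\mathbf s$ and $\mathbf r$ is therefore at most $\log\log p_k+O(1)$.

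## 5 The normalized entropic divergence

For ordered $a$, the distribution $U$ of [4] has counts $(1,\dots,1,M-n+1)$. Thus
$$KN(P\|Q)=\frac{\log A(a,b)}{\log C(a)},\qquad C(a)=\frac{\prod_ia_i^{a_i}}{(M-n+1)^{a_n}}>1 .$$
A tie is now an equality between two ratios of logarithms. Unique factorization does not decide such equalities, which are the subject of the four exponentials conjecture. However, the following theorem is enough once it is combined with a count of the possible exceptions.

**Six exponentials theorem** (Lang [8], Ramachandra [12]). If $\theta_1,\theta_2$ are linearly independent over $\mathbb Q$, and so are $w_1,w_2,w_3$, then at least one of the six numbers $e^{\theta_iw_j}$ is transcendental.

**Proposition 5.1.** If $n\to\infty$ and $n\le M^{1/4}$, then both parts of Proposition 4.4 hold with $KN$ in place of $KL$.

*Proof.* Assume again that $n/L\to t$. Proposition 4.1 holds for $KN$, because its ties share the first distribution. This settles the case $t=\infty$, so let $t<\infty$.

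Call a regular pair $(a,b)\in\Omega$ *exceptional* if it has the same $KN$ value as a regular pair $(a',b')\in\Omega$ with $a'\ne a$. If a regular pair is not exceptional, its level sets for $KL$ and $KN$ contain the same regular pairs, by Proposition 4.2. It therefore suffices to show that there are $o(|\Omega|)$ exceptional pairs. Then (4) yields (5) for $KN$, and the proof of Proposition 4.4 applies unchanged.

Fix $a\ne a'$ occurring in such a tie, and let $\theta=\log C(a')/\log C(a)>0$. The positive exponents of large primes in $C(a)$ are exactly the entries of $a$, and likewise for $a'$. If $\theta$ were rational, $C(a')=C(a)^\theta$ would give $a'=\theta a$. Both vectors have sum $M$, so this would force $a'=a$. Thus $\theta$ is irrational.

Suppose that each of two regular pairs $(a,b)$ and $(a,\tilde b)$ ties with a pair whose first distribution is $a'$. Write $C=C(a)$, $A=A(a,b)$ and $\tilde A=A(a,\tilde b)$. The six numbers $C,A,\tilde A,C^\theta,A^\theta,\tilde A^\theta$ are rational. By the six exponentials theorem,
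$$C^\alpha A^\beta\tilde A^{\tilde\beta}=1$$
for some integers $\alpha,\beta,\tilde\beta$, not all zero.

A large prime factor of $a_1$ gives $\alpha+\beta+\tilde\beta=0$. If $\beta=0$, a large prime factor of $\tilde b_1$ gives $\tilde\beta=0$, and then $\alpha=0$. So $\beta\ne0$.

A large prime factor of $b_i$ has exponent 0 in $C$ and exponent $-a_i$ in $A$. Its exponent in $\tilde A$ is 0 or $-a_j$ for some $j$. Hence every $a_i$ equals $(-\tilde\beta/\beta)\,a_j$ for some $j$. A finite set of positive numbers is contained in a dilate of itself only if the factor is 1. So $\tilde\beta=-\beta$, $\alpha=0$, and $A=\tilde A$.

Each choice of $(a,a')$ thus accounts for at most one $KL$ value of an exceptional pair. Consequently, at most $K|\mathcal O|^2$ exceptional pairs have $KL$ ambiguity at most $K$. Their proportion in $\Omega$ is at most
$$K\,|\mathcal O|/|\mathcal Q|\sim K/n! .$$
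If $t=0$, Proposition 4.4(i) shows that $K=1$ covers all but $o(|\Omega|)$ pairs, and $1/n!\to0$. If $t>0$, Proposition 4.4(ii) allows $K=M^{F(t)+1}$, while $n!$ grows faster than every power of $M$. In both cases there are $o(|\Omega|)$ exceptional pairs. ∎

**Remark.** For fixed $n$, this argument only bounds the proportion of exceptional pairs by $1/n!+o(1)$. The conclusion of Proposition 5.1 is not claimed in that case.

## 6 Conclusion

This study shows that one exact value of the entropic divergence typically determines two whole quantum distributions, until the number of cells reaches about $1.54\log M$. Large primes reveal the first distribution and all but a small factor of each count of the second. Identification first fails because powers of 2 and 3 can be rearranged among those counts, and no other saturated group of ratios hides as much entropy per equation. Normalizing by the upper bound leaves the threshold, its Gaussian profile and the exponent $F$ unchanged.

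These statements concern exact equality. The number of digits of the divergence that are needed to identify a pair is not determined here.
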